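# Honest Grading without Money: A Tight 3/4 Guarantee for Centralized Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Schools that compete to place their graduates can gain by giving strong and weak students the same grade. Earlier work measures the resulting loss of welfare in the model of Ostrovsky and Schwarz. We ask how much of it a clearinghouse can remove. The clearinghouse makes binding assignments and has no money. It sees the expected ability behind each grade, but not what a school has hidden.

Suppose all students rank jobs in the same order, and the value of a match is the student's ability times an increasing function of job quality, both nonnegative. Score the student at the top-$u$ quantile of a school by the average grade of that school's top $3u$ fraction, padded with zeros if necessary, and fill the jobs in order of score. We prove that honest grading is then a dominant strategy, and that welfare is at least $3/4$ of the optimum for all distributions of abilities and job qualities. No mechanism that is ignorant of the schools' ability distributions guarantees more.

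We also allow ability to differ from job to job. Here we assume infinitesimal schools of finitely many types, with finitely supported abilities and known job qualities, and students may be left unassigned. The best guarantee of an anonymous mechanism is then exactly $1/2$. Finally, in the first model, the best guarantee is $\Theta(1-p)$ if no early contract may benefit both parties by more than a factor $1/p$.

## 1 Introduction

A market for graduates runs on information that is controlled by interested parties:

- Employers learn about students from their grades.
- Schools decide how much the grades reveal, and care about the placement of the whole class.
- Students and employers can sign contracts before the grades exist.

Ostrovsky and Schwarz [13] showed that these forces limit how much information the market uses. A school may do better by pooling its best students with weaker ones than by identifying them. If schools reveal more than they would in equilibrium, some students and employers prefer to contract early.

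Beyhaghi, Dikkala and Tardos [4] asked how much welfare is lost. For uniformly distributed abilities they bound the loss by a factor of 2. They improve this to 1.36 for connected equilibria of the grading game, when a match is worth ability times quality. Their bound for other distributions deteriorates as mean ability becomes small compared with the highest ability.

We study the corresponding design problem. A centralized admissions or placement system must decide how to compare grades from different schools. It can learn from past cohorts what each grade is worth on average. It cannot order schools to tell all they know, because a school that hides its stars looks just like a school that has none. Is there a way of comparing grades under which schools want to be honest, and good students get good jobs in every market?

The two obvious rules fail. Ranking students by expected ability is what the unregulated market does, and it rewards pooling. Ranking them by position in their own class removes that reward, but treats a weak school like a strong one. We show that a simple rule between the two is optimal in the worst case.

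**Our results**

In Section 3 jobs have a common ranking. A student of ability $a\ge0$ in a job of quality $q$ produces $f(q)a$, where $f\ge 0$ is nondecreasing. Our *moderation rule* gives the student at the top 1% of a school the average grade of its top 3%, the student at the top 10% the average of its top 30%, and so on. Honest grading is a dominant strategy for schools of any size, and it yields at least $3/4$ of the optimal welfare (Theorem 3.2). The rule fills every job and needs no knowledge of the ability distributions, the numerical job qualities, or $f$.

The constant $3/4$ cannot be improved when each school's ability distribution is private, even in the best Bayes–Nash equilibrium of a randomized mechanism (Theorem 3.5). It is also necessary to look at a student's classmates. With infinitesimal schools, mechanisms that treat equal grades equally guarantee no constant fraction of the optimum (Theorem 3.6). If every school has a single student and abilities are independent, the moderation rule remains truthful and obtains $3/8$ of the expected optimum (Theorem 3.7).

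In Section 4 each student has a separate ability for each kind of job. Schools are infinitesimal and of finitely many types, abilities have finite support, job qualities are known, and students may be left unassigned. A linear program gives a truthful mechanism that obtains half of the optimum. In every such market it does at least as well as any equilibrium of any anonymous mechanism, and $1/2$ is tight for these mechanisms (Theorem 4.1).

In Section 5 we add early offers to the model of Section 3. Suppose no early contract may improve both parties' payoffs by more than a factor $1/p$. A truthful mechanism can meet this requirement and keep a fraction $\frac34(1-p)$ of the optimum. No mechanism can guarantee more than $1-p^2\le 2(1-p)$ (Theorem 5.2).

All our mechanisms need the power to bind employers once grades are out, since their assignments need not be stable.

**Related work**

The grading model is from [13], and the welfare measure and two-stage model of early offers are from [4]. Competition in disclosure among finitely many senders is studied in [2, 5]. Banerjee, Munagala, Shen and Wang [3] consider $k$ identical positions, filled by posterior mean from candidates with independent qualities. They bound the price of anarchy between 2 and 22.19. These papers take the allocation rule as given. Gradwohl et al. [9] obtain full information in a different setting, where a receiver chooses which one of several committed senders to consult.

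Fixed quotas are known to elicit honest rankings from a biased evaluator; see Chakraborty and Harbaugh [6] and Frankel [8]. Our problem is to set the quotas of different schools from their own reports. It is an instance of approximate mechanism design without money [14] with partial verification [10]. Dughmi and Ghosh [7] study assignment problems of this kind in which agents can hide edges. Our agents can garble a distribution.

Our score is a rescaled Hardy–Littlewood maximal function [11], whose monotonicity under garbling is classical. Proving one inequality per agent at a market-clearing price is a familiar method, and $3/4$ also appears in the analysis of proportional allocation with payments by Johari and Tsitsiklis [12].

On early contracting, see Roth and Xing [15], and the impossibility results of Arnosti, Immorlica and Lucier [1]. Yenmez [16] determines when an efficient clearinghouse with transfers can deter early contracts without a subsidy.

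## 2 Preliminaries

**Schools and jobs.** The schools form a probability space $(I,\nu)$, where $\nu$ measures the mass of students. A school is *infinitesimal* if $\nu(\{i\})=0$. Unless stated otherwise, schools may have any size. School $i$ has a continuum of students, whose abilities have distribution $F_i$ on $[0,\infty)$ with finite mean $m_i$. We assume $\int m_i\,d\nu<\infty$ and that all data are measurable in $i$.

Jobs are indexed by $r\in[0,1]$. The quality $q(r)\ge 0$ is bounded and nonincreasing, so small $r$ is better. A school's payoff is the average quality of its students' jobs, with quality 0 for an unassigned student.

**Grading policies.** As in [4, 13], a grade is identified with the expected ability of the students who receive it.

**Definition 2.1.** A *grading policy* for $F$ is a joint distribution of an ability $a\sim F$ and a grade $x$ with $E[a\mid x]=x$. The distribution $H$ of $x$ is the school's *report*. We write $H\preceq F$ if some policy for $F$ has report $H$. The policy is *honest* if $x=a$ almost surely.

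Policies can be composed, so $\preceq$ is transitive.

Sort a school's students by decreasing grade, breaking ties by lottery. A student's *class rank* $u$ is the fraction of the school ahead of her. It is uniform on $(0,1)$, and her expected ability is $h_H(u)$, where $h_H$ is the nonincreasing quantile function of $H$. Define

$$\varphi_H(z)=\int_0^{\min(z,1)}h_H(u)\,du\qquad(z\ge0).$$

This function is continuous, concave and nondecreasing, and $\varphi_H(0)=0$.

**Lemma 2.2.** A fraction $z$ of a unit mass of students with distribution $F$ has total ability at most $\varphi_F(z)$. If a policy for $F$ has report $H$, then $\varphi_H\le\varphi_F$, and the two functions coincide only if the policy is honest.

*Proof.* The cases $z=0,1$ are trivial. Otherwise let $\pi$ be the indicator of the group and put $t=h_F(z)$. Then $E[a\pi]\le tz+E(a-t)_+=\varphi_F(z)$. Applying this to the students with class rank below $z$ gives $\varphi_H\le\varphi_F$. If the functions coincide, then $H=F$, so $Ee^{-a}=Ee^{-x}$. Since $E[a\mid x]=x$, strict convexity forces $a=x$. ∎

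**Welfare.** A match is worth $f(q)a$, with $f\ge0$ nondecreasing. This covers the form $f(q)g(a)$ of [4] for any $g\ge 0$, provided abilities and grades are measured in units of $g(a)$.

For an assignment, let $A(r)$ be the expected ability of the student in job $r$, and let $W(s)=\int_0^sA(r)\,dr$. Let $\Phi(s)$ be the total ability of the ablest mass $s$ of all students. Then $\Phi$ is concave and $W\le\Phi$, with equality when students are sorted by true ability. We write OPT for the welfare of that assignment.

**Lemma 2.3.** If $W(s)\ge c\,\Phi(s)$ for all $s$, then welfare is at least $c\cdot\mathrm{OPT}$, for every $q$ and $f$.

*Proof.* The set $\{r:f(q(r))>t\}$ is an initial interval, of length $s_t$ say. Welfare equals $\int_0^\infty W(s_t)\,dt$, and $\mathrm{OPT}=\int_0^\infty\Phi(s_t)\,dt$. ∎

**Mechanisms.** A mechanism sees the reports, each student's school and grade, and any costless messages that schools send. It then assigns the jobs, possibly at random. It is *truthful* if honest grading maximizes each school's payoff whatever the other schools do. The welfare of a truthful mechanism is evaluated under honest grading.

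Unlike [4], we do not assume that the $F_i$ are public. If they were, a clearinghouse could reserve for each school the jobs it receives in the optimum, and the school would have no reason to hide anything. In applications, $a$ is the school's best estimate of a student. Later performance shows what a grade was worth, but not how much more the school knew.

**Definition 2.4.** Suppose schools are infinitesimal. A mechanism is *anonymous* if a student's lottery over jobs depends only on her grade, her school's report and message, and the population distribution of reports and messages. It is *school-blind* if moreover, given that distribution, her expected job quality is a function $Q(x)$ of her grade alone.

One infinitesimal school cannot change the population distribution. In an equilibrium, each school best responds to it. The unregulated market of [4, 13], which sorts students by grade, is school-blind.

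## 3 Strategic Grading with Moderated Scores

**Definition 3.1.** In a school with report $H$, the student with class rank $u$ has *score*

$$\sigma_H(u)=\frac{\varphi_H(3u)}{3u}.$$

The *moderation rule* orders all students by decreasing score, breaking ties in favor of smaller class rank. A student with mass $R$ of students ahead of her receives job $R$.

The score is continuous and nonincreasing in $u$, so the rule respects each school's own order. No positive mass of students shares both a score and a class rank. Hence $R$ is uniform on $[0,1]$, and the assignment is feasible.

**Example 1.** An honest school with abilities uniform on $[0,1]$ has scores $1-3u/2$ for $u\le1/3$ and $1/(6u)$ for $u\ge 1/3$. If it gives everybody the same grade, the scores of its top third fall to $1/2$, and the other scores do not move.

Our main result is the following.

**Theorem 3.2.** Under the moderation rule:

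1. Honest grading is a dominant strategy. Indeed, it gives each class rank a weakly better job than any other policy does.
2. With honest grading, $W(s)\ge\frac34\Phi(s)$ for every $s$. Hence welfare is at least $\frac34\mathrm{OPT}$.
3. If all schools have the same ability distribution, honest grading gives welfare OPT.

The idea is to treat the cutoff score $\lambda$ for the best $s$ jobs as the price of a seat among them. We compare the ability that a school delivers with the price of its seats plus the largest surplus it could deliver at that price.

To see where 3 comes from, replace it by $c\ge1$. A school whose ability lies in a few stars collects seats that it does not need, and its ratio approaches $c/(c+1)$. A school whose students all have ability $2c\lambda/(c+1)$ receives too few seats, and its ratio is $4c/(c+1)^2$. The first ratio increases in $c$ and the second decreases. They meet at $c=3$. The next lemma shows that no school is worse than these two.

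**Lemma 3.3.** Let $\varphi=\varphi_H$ and $\sigma=\sigma_H$. Suppose $\lambda\ge0$ and $y\in[0,1]$ satisfy $\sigma(u)\ge\lambda$ for $0<u<y$ and $\sigma(u)\le\lambda$ for $y<u<1$. Then for every $w\in[0,1]$,

$$\varphi(w)+\lambda(y-w)\le\tfrac43\,\varphi(y).\tag{1}$$

*Proof.* If $y=0$, then $\varphi(w)\le\lambda w$ for all $w\in[0,1]$, which is (1). If $y=1$, then $\lambda\le\varphi(1)/3$ by continuity, so the left side is at most $\varphi(1)+\varphi(1)/3$.

Now let $0<y<1$. By continuity, $\varphi(3y)=3\lambda y$. If $\lambda=0$, then $\varphi\equiv0$ and there is nothing to prove. Otherwise put

$$\psi(t)=\frac{\varphi(ty)}{\lambda y},\qquad v=\psi(1).$$

The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi(3)=3$. Hence $1\le v\le3$. With $t=w/y$, inequality (1) reads $\psi(t)+1-t\le\frac43v$.

*Case 1: $t\le1$.* By concavity, $v-\psi(t)\ge(1-t)(3-v)/2$. Therefore

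$$\psi(t)+1-t\le v+(1-t)\frac{v-1}2\le\frac{3v-1}2\le\frac43v,$$

where the last step uses $v\le3$.

*Case 2: $1\le t\le3$.* Here $\psi(t)\le vt$ and $\psi(t)\le3$. Therefore

$$\psi(t)+1-t\le1+\psi(t)\Big(1-\frac1v\Big)\le4-\frac3v\le\frac43v,$$

where the last step is equivalent to $(2v-3)^2\ge0$.

*Case 3: $t\ge3$.* By concavity $\psi(t)\le t$, so $\psi(t)+1-t\le1\le v$. ∎

*Proof of Theorem 3.2.* Write $\sigma_i$ for the score function of school $i$. Its student with class rank $u$ receives job

$$R_i(u)=\nu(\{i\})\,u+\int_{j\ne i}\Big|\big\{u':\sigma_j(u')>\sigma_i(u),\ \text{or}\ \sigma_j(u')=\sigma_i(u)\text{ and }u'<u\big\}\Big|\,d\nu(j).$$

The policy of school $i$ enters only through the number $\sigma_i(u)$, and the expression is nonincreasing in that number. By Lemma 2.2, honest grading maximizes $\sigma_i(u)$ for all $u$ at once. This proves part 1.

For part 2, fix $s\in(0,1)$ and write $\varphi_i=\varphi_{F_i}$. Call a student selected if $R_i(u)<s$. The selected students of school $i$ are its top fraction $y_i$, and

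$$\int y_i\,d\nu=s,\qquad W(s)=\int\varphi_i(y_i)\,d\nu.$$

Let $\lambda$ be the infimum of the selected students' scores. Every unselected student has score at most $\lambda$. So Lemma 3.3 applies to all schools with this same $\lambda$.

Let $w_i$ be the fraction of school $i$ among the ablest mass $s$ of students. Then $\int w_i\,d\nu=s$. When we integrate (1), the terms containing $\lambda$ cancel:

$$\Phi(s)\le\int\varphi_i(w_i)\,d\nu=\int\big[\varphi_i(w_i)+\lambda(y_i-w_i)\big]\,d\nu\le\frac43W(s).$$

The cases $s=0,1$ are trivial, and Lemma 2.3 gives the welfare bound.

For part 3, all schools have the same score function. Students are therefore ordered by class rank, which is also an order by ability. ∎

Part 1 extends to schools that care more about their abler students. Let the payoff be $E[\alpha(a)\beta(q)]$, with $\alpha,\beta\ge0$ nondecreasing. Honest grading weakly improves the job of each class rank. By the rearrangement inequality, it also pairs abilities with class ranks optimally.

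A school may still be indifferent between honesty and some other policy. A small perturbation removes such ties, as we show in Appendix A.

**Corollary 3.4.** Suppose $q$ is not constant on $(0,1)$ and no school has mass 1. For every $\varepsilon\in(0,1)$, there is a mechanism in which honest grading is strictly dominant and gives welfare at least $\frac34(1-\varepsilon)\mathrm{OPT}$. This bound then holds in every equilibrium.

The next two theorems show that the constant is optimal, and that a student's treatment must depend on her school. They are proved by Examples 2 and 3 in Appendix B. Both use $f(q)=q$, and both allow lotteries and unfilled jobs.

**Theorem 3.5.** For every $\varepsilon>0$ there is a random market with the following property. It has finitely many schools, whose ability distributions are drawn independently from a known prior and are observed privately. In every Bayes–Nash equilibrium of every mechanism, expected welfare is at most $(\frac34+\varepsilon)E[\mathrm{OPT}]$.

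In particular, no truthful mechanism guarantees more than $\frac34\mathrm{OPT}$ in all markets.

**Theorem 3.6.** For every $n\ge2$ there is a market of identical infinitesimal schools, with abilities and qualities in $[1,n]$, in which every equilibrium of every school-blind mechanism has welfare $O(\mathrm{OPT}/\log n)$. This holds even for mechanisms tailored to that market.

In the same market the moderation rule attains OPT, by part 3 of Theorem 3.2.

Finally, large classes are not needed for a constant guarantee. Consider $n$ schools with one student each, independent abilities $a_i\sim F_i$, and jobs $q_1\ge\dots\ge q_n$. Each school commits to its policy before the ability is drawn, as in [3]. Define the class rank as the upper quantile of the realized grade under the report, randomized within atoms, and apply the same rule. The following is proved in Appendix A.

**Theorem 3.7.** In this finite market the moderation rule is truthful. For each $k$, the expected total ability in the best $k$ jobs is at least

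$$\tfrac34\max\big\{\tfrac12,\ (1-k^{-1/2})^2\big\}$$

times the expected sum of the $k$ highest abilities. Hence expected welfare is at least $\frac38E[\mathrm{OPT}]$.

## 4 General Setting

We now drop the assumption that employers agree on who is best. There are $d$ kinds of jobs. Kind $j$ has capacity $b_j\ge0$ and known quality $q_j\ge0$. A student's ability is a vector $a\in\mathbb R^d_{\ge0}$, and placing her in a job of kind $j$ creates welfare $a_j$. Students may be left unassigned. Grades are vectors with $E[a\mid x]=x$, and schools still maximize average job quality. OPT is the highest welfare of a feasible assignment under full information.

Throughout this section, schools are infinitesimal and have finitely many different ability distributions, each with finite support.

A new conflict appears here: a school would like to hide a student's talent for an undesirable job. It lowers the best guarantee to one half.

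**Theorem 4.1.** In this setting there is a truthful anonymous mechanism, computed by linear programming, whose welfare in every market is

1. at least $\frac12\mathrm{OPT}$, and
2. at least the welfare of every equilibrium of every anonymous mechanism.

For every $\varepsilon>0$, there is a market in which no equilibrium of any anonymous mechanism has welfare above $(\frac12+\varepsilon)\mathrm{OPT}$.

A *bundle* is a vector in $Y=\{y\in\mathbb R^d_{\ge0}:\sum_jy_j\le1\}$. It lists the fraction of a school placed in each kind of job. The best use of $y$ by a school with report $H$ is worth

$$\varphi_H(y)=\max\big\{E\langle x,\pi(x)\rangle:\ \pi(x)\in Y,\ E\,\pi(x)=y\big\},\qquad x\sim H.$$

For finitely supported $H$, this function is concave and piecewise linear, with $\varphi_H(0)=0$.

If $H\preceq H'$, then $\varphi_H\le\varphi_{H'}$. To see this, couple $x\sim H$ and $x'\sim H'$ so that $E[x'\mid x]=x$. Given $\pi$, the rule $\pi'(x')=E[\pi(x)\mid x']$ uses the same bundle and has value $E\langle x',\pi(x)\rangle=E\langle x,\pi(x)\rangle$.

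**The mechanism.** Suppose that, up to a null set of schools, the reports are finitely supported distributions $H_1,\dots,H_T$, with masses $\omega_t>0$. (On any other profile, assign nobody.) Write $\varphi_t=\varphi_{H_t}$, and solve the following program with a fixed tie-breaking rule:

$$\begin{aligned}\max_{y_1,\dots,y_T\in Y}\quad&\sum_t\omega_t\varphi_t(y_t)\\ \text{subject to}\quad&\sum_t\omega_ty_t\le b,\\&\langle q,y_t\rangle\le\langle q,y_{t'}\rangle\quad\text{whenever }H_t\preceq H_{t'}.\end{aligned}\tag{2}$$

This is a linear program in the variables $\pi_t(x)$, and each relation $H_t\preceq H_{t'}$ is a linear feasibility test. We call the last family of constraints the *incentive constraints*.

A school reporting $H_t$ receives $y_t$, distributed optimally among its students. A school with any other report $H$ receives a bundle of highest quality $\langle q,y_t\rangle$ among those with $H_t\preceq H$. If there is none, it receives nothing.

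The main step is to show that, at any prices, the incentive constraints cost each school at most half of its surplus.

**Lemma 4.2.** Let $\lambda\in\mathbb R^d_{\ge0}$ and $S_t=\max_{y\in Y}\big(\varphi_t(y)-\langle\lambda,y\rangle\big)$. There are bundles $y_t$ that satisfy the incentive constraints and have $\varphi_t(y_t)-\langle\lambda,y_t\rangle\ge S_t/2$ for all $t$.

*Proof.* Let $Z_t=\{y\in Y:\varphi_t(y)\ge\langle\lambda,y\rangle\}$ be the set of bundles that are worth their price. It is compact and contains 0. Let $z_t$ maximize $\langle q,\cdot\rangle$ over $Z_t$, and call the maximum $M_t$. If $H_t\preceq H_{t'}$, then $Z_t\subseteq Z_{t'}$, and so $M_t\le M_{t'}$.

Let $w_t$ attain $S_t$. Since $S_t\ge0$, we have $w_t\in Z_t$, and hence $0\le\langle q,w_t\rangle\le M_t$. We can therefore choose $\theta_t\in[0,\frac12]$ so that

$$y_t=\tfrac12w_t+\theta_tz_t\qquad\text{satisfies}\qquad\langle q,y_t\rangle=\tfrac12M_t.$$

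These bundles satisfy the incentive constraints. Each $y_t$ is a convex combination of $w_t$, $z_t$ and 0, with weight $\frac12$ on $w_t$. The surplus is concave, equals $S_t$ at $w_t$, and is nonnegative at $z_t$ and at 0. So it is at least $S_t/2$ at $y_t$. ∎

*Proof of Theorem 4.1.* One school's report does not affect (2). By the incentive constraints, the payoff from any report $H$, including each $H_t$, is $\max\{\langle q,y_t\rangle:H_t\preceq H\}$, or 0 if the set is empty. By transitivity, this is largest for the honest report. So the mechanism is truthful.

Now let reports be honest, and let $L$ be the value of (2). The program is feasible and bounded. By linear programming duality, there are multipliers $\lambda\ge0$ for the capacity constraints such that

$$L=\langle\lambda,b\rangle+\max\sum_t\omega_t\big(\varphi_t(y_t)-\langle\lambda,y_t\rangle\big),$$

where the maximum is subject to the incentive constraints only. Lemma 4.2 gives $L\ge\langle\lambda,b\rangle+\frac12\sum_t\omega_tS_t$. Weak duality gives $\mathrm{OPT}\le\langle\lambda,b\rangle+\sum_t\omega_tS_t$. Hence $L\ge\mathrm{OPT}/2$.

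Next take an equilibrium of any anonymous mechanism. Let $y_t$ be the average bundle of the schools whose true distribution is $H_t$. If $H_t\preceq H_{t'}$, a school of type $t'$ can copy the report and message of any school of type $t$ and obtain the same payoff. So the $y_t$ satisfy the incentive constraints, as well as the capacity constraints.

The lotteries of type-$t$ students, conditional on ability, form a rule $\pi$ with $E\pi=y_t$. The equilibrium welfare is therefore at most $\sum_t\omega_t\varphi_t(y_t)\le L$. Example 4 in Appendix B shows that $L/\mathrm{OPT}$ can approach $1/2$. ∎

The moderation rule is optimal in the worst case, but not in every market. For instance, if abilities never vary within a school, sorting by grade is efficient and moderation generally is not. In markets that fit both Sections 3 and 4, the mechanism of Theorem 4.1 has both advantages. By part 2, it obtains $\frac34\mathrm{OPT}$ and is never worse than an equilibrium of the unregulated grading game.

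## 5 Early Contracting with Moderated Scores

We return to the model of Section 3. As in [4], a student and an employer may sign before grades are issued, when all they know about her ability is her school's mean $m_i$. This is the mean of every report the school could make, so it cannot be manipulated. Let $U_i$ be the expected job quality of a student of school $i$ who waits for the clearinghouse.

**Definition 5.1.** Let $0<p\le1$. An assignment is *$p$-stable* if, outside null sets of schools and jobs, there is no school $i$ and job $r$ with

$$U_i<p\,q(r)\qquad\text{and}\qquad A(r)<p\,m_i.$$

For $p=1$ this says that no pair gains by signing early. Smaller $p$ describes a market in which bypassing the clearinghouse costs each party a fraction $1-p$ of its payoff.

**Theorem 5.2.** For every $p\in(0,1]$, there is a truthful mechanism whose assignment is always $p$-stable and whose welfare is at least $\frac34(1-p)\mathrm{OPT}$. Conversely, for every $\varepsilon>0$ there is a market in which every $p$-stable assignment has welfare at most $(1-p^2+\varepsilon)\mathrm{OPT}$, even if the clearinghouse knows all abilities.

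*Proof.* With probability $p$, order the students by their school's mean, breaking ties by an independent lottery. Otherwise use the moderation rule. Grading policies do not affect the first branch. Truthfulness and the welfare bound therefore follow from Theorem 3.2.

For stability, fix a school $i$ and let $r_i=\nu\{j:m_j\ge m_i\}$. In the first branch, every student of school $i$ gets a job with index at most $r_i$. So $U_i\ge p\,q(r)$ whenever $r\ge r_i$.

In the same branch, almost every job $r$ receives expected ability $M(r)$, where $M$ is the nonincreasing quantile function of the school means. For $r<r_i$ we have $M(r)\ge m_i$, and so $A(r)\ge p\,m_i$. Thus no pair violates Definition 5.1.

The converse is Example 5 in Appendix B. ∎

The two kinds of strategic behavior thus call for different remedies. Grade suppression can be removed at a constant cost by the choice of a scoring rule. Costless early offers cannot be deterred while guaranteeing any constant fraction of the optimum.

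## References

[1] N. Arnosti, N. Immorlica, and B. Lucier. The (non)-existence of stable mechanisms in incomplete information environments. arXiv:1504.03257, 2015.

[2] P. H. Au and K. Kawai. Competitive information disclosure by multiple senders. *Games and Economic Behavior*, 119:56–78, 2020.

[3] S. Banerjee, K. Munagala, Y. Shen, and K. Wang. The price of competitive information disclosure. arXiv:2504.10459, 2025.

[4] H. Beyhaghi, N. Dikkala, and É. Tardos. Effect of strategic grading and early offers in matching markets. arXiv:1507.02718, 2015.

[5] R. Boleslavsky and C. Cotton. Grading standards and education quality. *American Economic Journal: Microeconomics*, 7(2):248–279, 2015.

[6] A. Chakraborty and R. Harbaugh. Comparative cheap talk. *Journal of Economic Theory*, 132:70–94, 2007.

[7] S. Dughmi and A. Ghosh. Truthful assignment without money. In *ACM Conference on Electronic Commerce*, 2010.

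[8] A. Frankel. Aligned delegation. *American Economic Review*, 104(1):66–83, 2014.

[9] R. Gradwohl, N. Hahn, M. Hoefer, and R. Smorodinsky. Reaping the informational surplus in Bayesian persuasion. arXiv:2006.02048, 2020.

[10] J. R. Green and J.-J. Laffont. Partially verifiable information and mechanism design. *Review of Economic Studies*, 53:447–456, 1986.

[11] G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Mathematica*, 54:81–116, 1930.

[12] R. Johari and J. N. Tsitsiklis. Efficiency loss in a network resource allocation game. *Mathematics of Operations Research*, 29(3):407–435, 2004.

[13] M. Ostrovsky and M. Schwarz. Information disclosure and unraveling in matching markets. *American Economic Journal: Microeconomics*, 2(2):34–63, 2010.

[14] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. In *ACM Conference on Electronic Commerce*, 2009.

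[15] A. E. Roth and X. Xing. Jumping the gun: Imperfections and institutions related to the timing of market transactions. *American Economic Review*, 84:992–1044, 1994.

[16] M. B. Yenmez. Market unraveling and the cost of prevention. arXiv:2612.34005, 2026.

## A Appendix: Omitted Proofs

*Proof of Corollary 3.4.* With probability $1-\varepsilon$, use the moderation rule. Otherwise give school $i$ the index $\tau_i=\int_0^1\varphi_{H_i}(z)\,dz$, draw an independent standard normal $Z$ for each student, and order students by decreasing $\tau_i+Z$. By Lemma 2.2 and continuity, every dishonest policy has a strictly smaller index than the honest one. It suffices to show that the payoff in this second branch strictly increases with the index.

A student of school $i$ with draw $z$ receives job

$$R(z;\tau_i)=\nu(\{i\})\Pr[Z>z]+\int_{j\ne i}\Pr[Z>z+\tau_i-\tau_j]\,d\nu(j).$$

As a function of $z$, this decreases continuously from 1 to 0. It is strictly decreasing in $\tau_i$, because $\nu(\{i\})<1$.

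Since $q$ is monotone and not constant, there is $r_0\in(0,1)$ with $q(r)>q(r')$ whenever $r<r_0<r'$. Raising the index from $\tau$ to $\tau'$ weakly improves the job for every $z$. It strictly improves it on the nonempty open interval where $R(z;\tau')<r_0<R(z;\tau)$. ∎

*Proof of Theorem 3.7.* Under any policies, the class ranks $u_i$ are independent and uniform. Honest grading maximizes $\sigma_i(u)$ for every $u$, so the rule is truthful.

For welfare, compare with the continuum market that has $n$ schools of mass 1 each, with distributions $F_i$. Let $R_i(u)$, $W(s)$ and $\Phi(s)$ refer to that market, with $s\in[0,n]$. After rescaling, Theorem 3.2 gives $W\ge\frac34\Phi$.

Let $w_i$ be the probability that student $i$ is among the $k$ ablest in the finite market. Then $\sum_iw_i=k$. By Lemma 2.2, the expected sum of the $k$ highest abilities is at most $\sum_i\varphi_{F_i}(w_i)\le\Phi(k)$.

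Given $u_i=u$, the number of students ahead of $i$ is a sum of independent indicators. Its mean and variance are at most $R_i(u)$. By Markov's and Chebyshev's inequalities, she gets one of the best $k$ jobs with probability at least $\chi(R_i(u))$, where $\chi$ is either of

$$\chi_1(s)=\Big(1-\frac sk\Big)_+,\qquad\chi_2(s)=\Big(1-\frac k{(k-s)^2}\Big)\mathbf 1\{s\le k-\sqrt k\}.$$

Both functions are continuous and nonincreasing, and vanish for $s\ge k$. Concavity gives $\Phi(s)\ge(s/k)\Phi(k)$ for $s\le k$. Integrating by parts twice, the expected ability in the best $k$ jobs is at least

$$\int_0^k\chi\,dW=\int_0^kW(s)\,(-\chi'(s))\,ds\ \ge\ \frac{3\Phi(k)}{4k}\int_0^ks\,(-\chi'(s))\,ds=\frac34\Phi(k)\cdot\frac1k\int_0^k\chi(s)\,ds.$$

The last factor is $1/2$ for $\chi_1$ and $(1-k^{-1/2})^2$ for $\chi_2$. Welfare is a nonnegative combination of these totals over $k$, which gives the final claim. ∎

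## B Lower bound examples

The first example proves Theorem 3.5.

**Example 2.** Half of the jobs have quality 1 and the rest have quality 0. There are $N$ schools of equal size, each independently of type $A$ or $B$ with equal probability. In type $B$, every student has ability 1. In type $A$, a fraction $\delta<1/2$ has ability $1/\delta$ and the rest have ability 0.

Fix a mechanism and a Bayes–Nash equilibrium. Let $y_{iA}$ and $y_{iB}$ be the expected payoffs of school $i$ given its type. Type $A$ can give all its students grade 1 and send type $B$'s messages, so $y_{iA}\ge y_{iB}$. Capacity gives $\frac1N\sum_i\frac12(y_{iA}+y_{iB})\le\frac12$. Hence $\frac1N\sum_iy_{iB}\le\frac12$.

Type $B$ schools therefore contribute at most $1/4$ to expected welfare. Type $A$ schools contribute at most their expected total ability, which is $1/2$. So expected welfare is at most $3/4$.

Let $\kappa$ be the fraction of schools of type $A$. Giving good jobs first to their able students, and then to students of type $B$, shows that

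$$\mathrm{OPT}\ge\kappa+\min\{1-\kappa,\tfrac12-\delta\}\ge1-\delta-(\tfrac12-\kappa)_+.$$

Since $\kappa$ is symmetric about $1/2$ with variance $1/(4N)$, we get $E[\mathrm{OPT}]\ge1-\delta-1/(4\sqrt N)$. Now take $\delta$ small and $N$ large.

The next example proves Theorem 3.6. The deviation it uses adapts the argument of [13] that equilibrium rewards are convex in the grade.

**Example 3.** Every school has ability quantiles $h(u)=\min\{u^{-2/3},n\}$, and $q(r)=\sqrt{h(r)}$. Then $\mathrm{OPT}=1+\frac32\ln n$. We show that every equilibrium of a school-blind mechanism has welfare at most 126.

Let $x\in[1,n]$ be the grade of a random student, so that welfare is $E[xQ(x)]$. Any group of mass $\mu$ has

$$\text{total ability}\le3\mu^{1/3},\qquad\text{total job quality}\le\tfrac32\mu^{2/3}.\tag{3}$$

Divide the students into $B_*=\{x<8\}$ and the bands $B_j=\{2^j\le x<2^{j+1}\}$ for $j\ge3$. Ignore bands of mass zero. Let $\mu_j$ be the mass of $B_j$, and let $x_j$ and $q_j$ be the averages of $x$ and $Q(x)$ on it. Define $x_*$ and $q_*$ in the same way. By Markov's inequality $B_*$ has mass at least $5/8$, so $q_*\le3$. This group contributes at most $8\cdot\frac32=12$ to welfare.

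*A deviation.* All schools face the same problem, so the population average of their policies is itself an optimal policy. Fix bands $j<k$, and put

$$\theta(t)=\frac{t-x_*}{x_k-x_*},\qquad\theta=\theta(x_j)\le\frac{x_j}{x_k}.$$

Starting from the average policy, remove a random mass $\eta\theta$ of students from $B_k$ and a random mass $\eta(1-\theta)$ from $B_*$, for small $\eta>0$. Give these students new grades, distributed as in $B_j$. Form the new grade $t$ by mixing the two groups at random in proportions $\theta(t)$ and $1-\theta(t)$.

Here $\theta(t)\in(0,1)$, and its average over $B_j$ is $\theta$, so this uses exactly the removed students. Each grade still equals the expected ability of its holders. The payoff changes by $\eta\big(q_j-\theta q_k-(1-\theta)q_*\big)$, which cannot be positive. Hence $q_j-q_*\le\theta(q_k-q_*)$. With $\rho_j=(q_j-q_*)_+/\sqrt{x_j}$, we obtain

$$\rho_j\le\rho_k\sqrt{x_j/x_k}\le2^{(j+1-k)/2}\rho_k\qquad(j<k).\tag{4}$$

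*Summing over bands.* Band $j$ contributes at most

$$2\mu_jx_jq_j\le2q_*\mu_jx_j+2\mu_jx_j^{3/2}\rho_j.$$

The first terms sum to at most $2\cdot3\cdot3=18$. By (3), we have $\mu_jx_j^{3/2}\le6$ and $\mu_jx_j^{3/2}\rho_j^3\le\mu_jq_j^3\le6$. So the second term is at most $12\min\{\rho_j,\rho_j^{-2}\}$.

Compare the bands with $\rho_j\le1$ to the last such band. By (4), their values $\rho_j$ sum to at most $1+\sum_{\ell\ge0}2^{-\ell/2}<5$. Compare the bands with $\rho_j>1$ to the first such band. Their values $\rho_j^{-2}$ sum to at most $1+\sum_{\ell\ge0}2^{-\ell}=3$. Total welfare is therefore at most $12+18+12\cdot8=126$.

The following example completes the proof of Theorem 4.1.

**Example 4.** Let $\eta>0$ be small and $K=\lceil\eta^{-2}\rceil$. Job kind 0 has quality 1, and every student has ability 1 for it. Kinds $1,\dots,K$ have quality 0. All capacities are 1.

Schools of type $A$ have total mass $\eta$. Each of their students has ability $1/\eta$ for one uniformly random kind in $\{1,\dots,K\}$, and 0 for the other kinds in that set. In the remaining schools, of type $B$, every student has ability $1/(\eta K)\le\eta$ for each of these kinds.

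Placing type $B$ students in kind 0 and type $A$ students in their specialties gives $\mathrm{OPT}\ge2-\eta$. Let $\theta_A$ and $\theta_B$ be the fractions placed in kind 0 by a feasible solution of (2). Since $F_B$ is the point mass at the mean of $F_A$, we have $F_B\preceq F_A$, and so $\theta_B\le\theta_A$. The value of the solution is at most

$$(\theta_B+\eta)+\eta\,\theta_A+(1-\theta_A)\le1+2\eta.$$

The ratio $(1+2\eta)/(2-\eta)$ tends to $1/2$.

The last example completes the proof of Theorem 5.2.

**Example 5.** Let $f(q)=q$ and $0<\delta<p^2/4$. In every school, a fraction $\delta$ of the students has ability $1/\delta$ and the rest have ability 0. A mass $\delta$ of top jobs has quality $\delta^{-1/2}$. A mass $\theta=p-2\sqrt\delta$ of middle jobs has quality 1, and the remaining jobs have quality 0. Total ability is 1, and $\mathrm{OPT}=\delta^{-1/2}$.

Average job quality is $\theta+\sqrt\delta<p$. So in any assignment a positive mass of schools has $U_i<p$. All schools have $m_i=1$, and $p$-stability therefore forces $A(r)\ge p$ for almost every middle job.

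This leaves ability at most $1-p\theta$ for the top jobs. Welfare is at most $\delta^{-1/2}(1-p\theta)+1$, which is at most $(1-p^2+3\sqrt\delta)\,\mathrm{OPT}$. Taking $\delta$ small proves the claim.
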